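# Forward Stability in Inverse Linear Programming: Smoothed and Average-Case Limits of Polynomial-Time Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a nondegenerate linear program, quantile inverse optimization finds a cost vector whose optimal solutions lie within the noise level $\tau$ of the uncorrupted observations, but it requires integer programming. We study how much of this guarantee survives in polynomial time. Let the feasible region have dimension $n$ and diameter at most $D$, and let the true cost vector be a Gaussian perturbation, of size $\sigma\le1$, of an unknown vector in the unit ball. We give a polynomial-time method with forward error at most $\tau+3\sqrt{n\tau D/(\sigma p)}$, except with probability $p+e^{-n/2}$. Unless NP = RP, this is optimal up to an absolute constant whenever $p\le 1/2$ and $n^{-O(1)}\le\tau/D\le p\sigma/n^2$, even with one observation and no degeneracy. For a uniformly random cost direction, the exponent $1/2$ of $\tau$ remains optimal if one-way functions exist. If some one-way function has logarithmic depth, then with $K$ Gaussian-noise observations the best polynomial-time rate has exponent $1/4$ in $1/K$, whereas integer programming attains $1/2$.

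## 1. Introduction

Inverse linear programming (LP) starts from observed decisions and looks for a cost vector that explains them. The forward LP is then solved with this vector, and its solution serves as a prediction or a recommendation. Shahmoradi and Lee (2019) showed that this last step can fail, because a cost vector may have one optimal solution near the data and others far away. They call a cost vector *forward-stable* if all of its optimal solutions are near the bulk of the data. Their quantile model finds such a vector when the LP is nondegenerate and the uncorrupted observations surround a vertex. The forward error is then at most the noise level.

That model is a mixed-integer program (MIP), and none of the algorithms proposed for it combines polynomial running time with a bound on the forward error. Worst-case hardness says little about whether such an algorithm could work on typical data. A decision hidden by an NP-hardness reduction may be optimal only for a tiny set of cost vectors, and a decision maker would rarely choose it.

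In this paper we therefore let the true cost vector be slightly perturbed, or entirely random. This makes a polynomial-time guarantee possible on every polytope, with an error proportional to the square root of the noise. Our main results show that, under standard complexity assumptions, this loss cannot be avoided.

### 1.1. Relevant Literature

With a fixed feasible region, it is easy to find a cost vector that has *some* optimal solution near the data, since it suffices to examine the facet normals (Chan et al. 2019, Shahmoradi and Lee 2019). Aswani et al. (2018) prove NP-hardness when the forward problem varies between observations. Buchheim and Duer (2025) classify the worst-case complexity of placing some, or all, optimal solutions of a parametrized LP in a target set. Their pessimistic scenario corresponds to forward stability.

On the algorithmic side, Li et al. (2025) bound the decision error of a convex surrogate through a regularization error, which they quantify for ball-shaped regions. Ahmadi et al. (2026) estimate one optimal decision from repeated observations. Their experiments use random costs and Gaussian noise, and rely on face enumeration.

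Our problem amounts to finding a vertex near a given point. The closest earlier lower bounds show that it is NP-hard to find a vertex with a prescribed objective value (Chandrasekaran et al. 1982, Fukuda et al. 1997). After rescaling, these results rule out approximation in the worst case. To our knowledge, no lower bound was known for perturbed or random cost vectors.

We use the perturbation model of Spielman and Teng (2004). Our upper bound rests on a Euclidean isolation lemma, in the spirit of Mulmuley et al. (1987) and Beier and Vöcking (2006); Ding et al. (2015) study related questions about near-maximizers of Gaussian fields. Our constructions borrow the cube of Klee and Minty (1972), the sawtooth expansion of a square in Yarotsky (2017), and the LP encoding of circuits that goes back to Dobkin et al. (1979).

### 1.2. Contributions and Organization of the Paper

We obtain three results.

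1. We give a polynomial-time method that tolerates any fraction of outliers below one and has forward error $O(\tau+\sqrt{n\tau D/(\sigma p)})$, except with probability $p+e^{-n/2}$ (Theorem 1).
2. Unless NP = RP, the dependence on all five parameters is optimal for $p\le1/2$ and $n^{-O(1)}\le\tau/D\le p\sigma/n^2$ (Theorem 2). The hard instances are nondegenerate, so the quantile MIP has error at most $\tau$ on them.
3. If one-way functions exist, the exponent of $\tau$ is optimal even for a uniformly random cost direction (Theorem 3). If some one-way function has logarithmic depth, there is a gap between the rates $K^{-1/4}$ and $K^{-1/2}$ when both the cost and the noise are Gaussian (Corollary 1).

Section 2 sets up the problem, Section 3 presents the method, Section 4 proves the lower bounds, and Section 5 concludes. Proofs omitted from the text appear in the appendix. All unmarked norms are Euclidean, and $a'$ is the transpose of $a$.

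## 2. Preliminaries

### 2.1. Forward Linear Program

The forward problem is $\min\{c'x: x\in\mathcal X\}$. Here $\mathcal X=\{x\in\mathbb R^n: Ax\ge b\}$ is a rational, full-dimensional polytope of diameter at most $D$, with no redundant constraints. We write $a^i$ for the rows of $A$ and $\mathcal X^*(c)$ for the optimal set. The polytope is *simple*, or nondegenerate, if exactly $n$ constraints are active at each vertex.

### 2.2. Stability Measure and the Previous Method

Given observations $\hat x^1,\dots,\hat x^K$ and $\theta\in(0,1]$, the forward error of $c$ is

$$\operatorname{err}(c)=\min_{|S|\ge\theta K}\ \max_{k\in S}\ \max_{x\in\mathcal X^*(c)}\|\hat x^k-x\|,$$

where $S$ ranges over sets of observation indices. This is the forward stability measure of Shahmoradi and Lee, evaluated on the retained observations.

Their MIP, called MQIO, maximizes the number of constraints active on a face that comes within $\tau$ of at least $\theta K$ observations. Suppose that $\mathcal X$ is simple and that some vertex is within $\tau$ of $\theta K$ observations. Then the optimal value is $n$, and every strictly positive combination of the selected rows has forward error at most $\tau$ (their Proposition 4). This is our benchmark.

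### 2.3. Data Model

The true cost vector is

$$c^\circ=\bar c+\sigma g,\qquad g\sim\mathcal N(0,I/n),\qquad \|\bar c\|\le1,\quad 0<\sigma\le1 .$$

Its optimal solution $x^\circ$ is almost surely unique. The case $\bar c=0$, $\sigma=1$ gives a uniformly random cost direction.

A rational dataset is *admissible* if at least $\theta K$ observations lie within $\tau>0$ of $x^\circ$. An adversary sees $c^\circ$ and chooses an admissible dataset. A *method* is a possibly randomized algorithm that receives $A$, $b$, the dataset and the numerical parameters, but neither $\bar c$ nor $c^\circ$. It returns a cost vector $\hat c$.

A method *achieves error $\rho$ with failure probability $p$* if $\Pr(\operatorname{err}(\hat c)>\rho)\le p$ for every polytope, every $\bar c$ and every adversary. Our lower bounds also apply to methods that return a set of cost vectors, as soon as one of them is selected for use.

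## 3. A Polynomial-Time Method

We first show that, under a perturbed cost vector, nearly optimal points are usually close to the optimum.

**Lemma 1.** *Let $\mathcal Y\subset\mathbb R^n$ be a polytope of any dimension with diameter at most $D$, and let $y^\circ$ minimize $c^\circ$ over $\mathcal Y$. For all $\delta,\rho>0$,*

$$\Pr\big(\exists y\in\mathcal Y:\ (c^\circ)'(y-y^\circ)\le\delta,\ \|y-y^\circ\|\ge\rho\big)\le\frac{3n\delta D}{\sigma\rho^2}.$$

It is therefore enough to produce a short list of vertices that contains a nearly optimal one. This can be done without knowing the objective.

**Algorithm 1.**

1. Project each observation onto $\mathcal X$.
2. Write each projection as a convex combination of at most $n+1$ vertices.
3. Among all these vertices, choose $\hat v$ to minimize the $\lceil\theta K\rceil$-th smallest distance to the observations.
4. Return the sum $\hat c$ of the rows $a^i$ that are active at $\hat v$.

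Steps 1 and 2 take polynomial time (Kozlov et al. 1980, Grötschel et al. 1988). The algorithm does not use $\tau$, $\sigma$ or $D$.

**Theorem 1.** *For every $\rho>0$, with probability at least $1-9n\tau D/(\sigma\rho^2)-e^{-n/2}$, Algorithm 1 satisfies $\operatorname{err}(\hat c)\le\tau+\rho$ on all admissible datasets.*

Taking $\rho=3\sqrt{n\tau D/(\sigma p)}$ gives the bound in the abstract. The next example shows where the square root comes from.

**Example 1.** Let $\mathcal X$ be the convex hull of the points $(i/N,i^2/N^2)$, $i=0,\dots,N$. A vertex with $0<i<N$ is at distance $\tau=1/N^2$ from the midpoint of its two neighbors. Both neighbors are at least $\sqrt\tau$ away from that midpoint. If the midpoint is observed, Step 2 may return only the neighbors.

In the plane, the missing vertex is found by enumeration. We next show that in high dimension it can be hidden, while remaining optimal with substantial probability.

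## 4. Lower Bounds

By scaling, we take $D=1$.

### 4.1. Construction of the Hard Instances

The polytope has two kinds of components. A *gadget* encodes a hard problem and is shrunk below the noise level. A collection of *rulers* displays certain values of the gadget at a much larger scale.

**Rulers.** Let $N=2^L\ge4$ and let $\varepsilon\in(0,1]$ be rational. Put $o_i=1$ for odd $i$ and $o_i=0$ for even $i$. Define the *marks*

$$R_i=\Big(\frac iN,\ \frac{i^2+(1-\varepsilon)o_i}{N^2},\ o_i\Big)\in[0,1]^3,\qquad i=0,\dots,N .$$

**Lemma 2.** *There is a full-dimensional polytope $G$, with first three coordinates $(y,\omega,\lambda)$, such that:*

*(a) $G$ projects onto $\operatorname{conv}\{R_i\}$, and $\lambda\in\{0,1\}$ at every vertex of $G$;*

*(b) for $t\in[0,1]$, every vertex of $G\cap\{\lambda=t\}$ satisfies $\operatorname{dist}(Ny,2\mathbb Z)=t$.*

*One can take $G$ of dimension $3$ with at most $2N$ facets (type I), or of dimension $L+1$ with at most $2(L+1)$ facets (type II). Each is computable in time polynomial in its facet bound and the encoding length of $\varepsilon$.*

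Thus a solution that stops between two marks displays $\lambda$ in its coordinate $y$.

For $\alpha\in\mathbb R^2$, let $m(\alpha)$ be the least value of $\alpha_1y+\alpha_2\omega$ over the even marks. Let $m(\alpha)-\pi(\alpha)$ be the least value over the odd marks. We call $\pi(\alpha)$ the *gain*. Checking the marks gives

$$\alpha_1y+\alpha_2\omega\ \ge\ m(\alpha)-\lambda\,\pi(\alpha)\qquad\text{on }G.\tag{1}$$

**Lemma 3.** *If $\pi(\alpha)>0$, then a best even mark and a best odd mark have consecutive indices. If $\alpha\sim\mathcal N(0,I_2)$ and $T>0$, then*

$$\Pr\Big(\pi(\alpha)\ge\frac{\varepsilon}{4N^2}\Big)\ge\frac{\varepsilon}{500},\qquad \Pr\Big(\pi(\alpha)>\frac{T\varepsilon}{N^2}\Big)\le\varepsilon e^{-T^2/2}.$$

**Gadgets.** A gadget consists of:

- a full-dimensional polytope $E$ of points $(\xi,z)$ with $\xi\in[-1,1]^r$;
- linear functions $F_1(z),\dots,F_J(z)$ that are nonnegative on $E$;
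- a number $\Lambda>0$.

We require that each $\xi^*\in\{\pm1\}^r$ extend to a point $(\xi^*,z^*)\in E$ whose values $F_j^*(\xi^*):=F_j(z^*)$ lie in $[0,1/2]$ and satisfy

$$F_j(z)\ \ge\ F_j^*(\xi^*)-\Lambda\|\xi-\xi^*\|_1\qquad\text{for all }(\xi,z)\in E\text{ and all }j.\tag{2}$$

**The polytope.** Take $B$ rulers for each $j$, with points $q_{j\ell}\in G$, $\ell=1,\dots,B$. Add a unit cube to bring the total dimension to $n$. Let $Q$ be the part of $E\times G^{JB}\times(\text{cube})$ on which

$$F_j(z)+\sum_{\ell=1}^B\lambda_{j\ell}\le\frac34,\qquad j=1,\dots,J.\tag{3}$$

These inequalities are strict at some point of the product, so $Q$ is full-dimensional.

Let $\tau\le1/2$, and let $\gamma\in(0,1/8]$ be a rational accuracy parameter. Set

$$\beta=\frac{\tau}{2\lceil\sqrt r\rceil},\qquad \mu=\frac1{2\lceil\sqrt{JB}\rceil},\qquad \rho_0=\frac{\gamma\mu}{2N},\qquad \nu=\min\Big\{\frac{\varepsilon}{20N^2},\ \rho_0,\ \frac{\sigma\tau^22^{-n}}{1152\,n}\Big\}.$$

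Let $\mathcal X_0\subset\mathbb R^n$ be the image of $Q$ when $\xi$ is multiplied by $\beta$, all $y_{j\ell}$ and $\omega_{j\ell}$ by $\mu$, and all other coordinates by zero. Its diameter is at most $\sqrt{\tau^2+1/2}<0.9$.

The forward polytope $\mathcal X$ is a simple approximation of $\mathcal X_0$, obtained in two steps. First, replace the zero multiplier by a positive one that moves each point by at most $\nu/2$. Second, replace each right-hand side $b_i$ by $b_i-t^i$.

For a small $t>0$ of polynomial encoding length, the new system is nondegenerate and its feasible bases are feasible for the old system. The corresponding basic solutions differ by at most $\nu/2$ (Megiddo and Chandrasekaran 1989). After deleting redundant rows, we obtain a simple polytope $\mathcal X$ with two properties:

- **(P1)** Its Hausdorff distance from $\mathcal X_0$ is at most $\nu$. In particular, its diameter is at most $1$.
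- **(P2)** From a vertex $v$ of $\mathcal X$, one can compute in polynomial time a vertex of $Q$ whose image in $\mathcal X_0$ is within $\nu$ of $v$.

**The observation.** We only use vectors $\bar c$ that vanish outside the coordinates $\xi$. The entries of $c^\circ$ on $(y_{j\ell},\omega_{j\ell})$ are then $(\sigma/\sqrt n)\alpha_{j\ell}$, where the $\alpha_{j\ell}\sim\mathcal N(0,I_2)$ are independent. Let $\xi^*=-\operatorname{sign}(c^\circ_\xi)$ and $t_j=3/4-F_j^*(\xi^*)\in[1/4,3/4]$.

Round the entries of each $\alpha_{j\ell}$ to multiples of $\nu$, obtaining $\tilde\alpha_{j\ell}$. In each group $j$, choose a ruler $\ell_j$ with the largest gain $\tilde\pi_j=\max_\ell\pi(\tilde\alpha_{j\ell})$. Place this ruler at

$$(1-t_j)\,(\text{best even mark})+t_j\,(\text{best odd mark}),$$

and place every other ruler at its best even mark. The observation $\hat x$ consists of the resulting values $\mu y_{j\ell}$ and $\mu\omega_{j\ell}$, with zeros in all other coordinates.

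The point $\hat x$ depends on $\xi^*$ only through the numbers $F_j^*(\xi^*)$. Anyone who knows these numbers can sample it in polynomial time, up to total variation $2^{-n}$.

For $\chi,T>0$, define the event

$$\mathcal E=\Big\{\min_i|c^\circ_{\xi_i}|\ge\chi,\quad \frac{\varepsilon}{4N^2}\le\max_\ell\pi(\alpha_{j\ell})\le\frac{T\varepsilon}{N^2}\ \text{ for all }j\Big\}.$$

Rounding changes each gain by at most $4\nu$. Hence $0<\tilde\pi_j\le(T+1)\varepsilon/N^2$ on $\mathcal E$.

**Proposition 1.** *Suppose that*

$$\frac{\sigma\mu}{\sqrt n}\cdot\frac{J(T+1)\varepsilon\Lambda}{N^2}\le\beta\chi.\tag{4}$$

*Then $\Pr(\mathcal E\text{ and }\|\hat x-x^\circ\|>\tau)\le2e^{-n/2}$.*

**Proposition 2.** *On $\mathcal E$, from any vertex of $\mathcal X$ within $\rho_0$ of $\hat x$ one can compute in polynomial time a vertex $(\xi,z)$ of $E$ with $|F_j(z)-F_j^*(\xi^*)|\le\gamma$ for all $j$.*

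Proposition 1 says that $\hat x$ is a legitimate noisy observation. Proposition 2 says that explaining it requires solving the gadget.

To combine them, consider the adversary who presents $\hat x$ when it is within $\tau$ of $x^\circ$, and presents $x^\circ$ otherwise. Suppose that a method achieves error $\rho_0$ with failure probability $p$ for $K=\theta=1$. Run it on a sampled $\hat x$, and compute an optimal vertex for its output. Under (4), we obtain the vertex of $E$ in Proposition 2 with probability at least

$$\Pr(\mathcal E)-p-3e^{-n/2}.\tag{5}$$

### 4.2. Perturbed Cost Vectors

**Theorem 2.** *There is an absolute constant $\kappa>0$ with the following property. Let $D=1$. Let $\sigma\in(0,1]$, $p\in(0,1/2]$ and $\tau$ be rational numbers that depend on $n$, are computable in time polynomial in $n$, and satisfy*

$$n^{-O(1)}\le\tau\le p\sigma/n^2 .$$

*Unless NP = RP, no polynomial-time method achieves error $\kappa\sqrt{n\tau/(\sigma p)}$ with failure probability $p$ for all large $n$. This holds even for simple polytopes and $K=\theta=1$.*

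*If the polytope must also have at most $3n$ facets, the statement holds with the error divided by $(\log_2(1/\tau))^{1/4}$.*

In this range, Theorem 1 achieves error $6\sqrt{n\tau/(\sigma p)}$ with failure probability $p$ for large $n$. The two bounds therefore match. Already for constant $\sigma$ and $p$, polynomial time costs a factor of order $\sqrt{n/\tau}$ relative to the guarantee of MQIO.

We use the following fact (Berman and Karpinski 1999). There is a constant $\gamma_0>0$ for which this problem is NP-hard: given a number $U$ and a graph with $M$ edges and all degrees in $\{1,2,3\}$, distinguish a maximum cut of size at least $U$ from one of size less than $U-\gamma_0M$.

*Proof of Theorem 2.* Take such a graph with $r$ vertices, where $r$ is large. Let $\xi^{\max}\in\{\pm1\}^r$ be a maximum cut, of size $\mathrm{OPT}$.

*The gadget.* Let $E$ be given by $\xi\in[-1,1]^r$ and $|\xi_u-\xi_v|\le z_{uv}\le4M$ for each edge $uv$. Put $J=1$ and $F_1=\sum z_{uv}/(4M)$. Then $F_1^*(\xi^*)$ is the size of the cut $\xi^*$ divided by $2M$. Condition (2) holds with $\Lambda=3/(2r)$, because degrees are at most $3$ and $M\ge r/2$. Fix a rational $\gamma\le\min\{\gamma_0/2,1/8\}$.

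*Parameters.* Use rulers of type I with $d=3$ for the first claim. Use rulers of type II with $d=\lceil\log_2(1/\tau)\rceil$ for the second. Set

$$n=r^2,\quad B=\Big\lfloor\frac n{2d}\Big\rfloor,\quad \varepsilon=\frac{2000p}{B},\quad T=5,\quad \chi=\frac1{2\lceil\sqrt r\rceil},\quad \bar c_\xi=-2\chi\,\xi^{\max}.$$

Let $N$ be the least power of two such that

$$N^2\ge H:=\frac{144\,\sigma\mu\varepsilon}{\sqrt n\,\tau}.$$

Since $\beta\chi\ge\tau/(16r)$, condition (4) holds.

The bounds $\mu\ge1/(4\sqrt B)$ and $\tau\le p\sigma/n^2$ give $H\ge72000$. Thus $N\ge4$ and, for large $n$, $N^2\le4H\le1/\tau$. In particular $L+1\le\lceil\log_2(1/\tau)\rceil$, so the gadget and the rulers fit in dimension $n$.

The instance has polynomial size and can be built without knowing $\xi^{\max}$. With type II rulers, it has at most $2n+M+1\le3n$ facets. Moreover, since $B\ge n/(4d)$,

$$\rho_0^2\ \ge\ \frac{\gamma^2\mu^2}{16H}\ =\ \Omega\Big(\frac{\sqrt{nB}\,\tau}{\sigma p}\Big)\ =\ \Omega\Big(\frac{n\tau}{\sigma p\sqrt d}\Big),$$

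with absolute constants. Choose $\kappa$ so that the error in each claim is at most $\rho_0$.

*The probability of $\mathcal E$.* Except with probability $2re^{-r/32}$, every coordinate of $\sigma g_\xi$ has absolute value at most $\chi$. In that case $\xi^*=\xi^{\max}$ and $\min_i|c^\circ_{\xi_i}|\ge\chi$.

By Lemma 3, the largest gain is at least $\varepsilon/(4N^2)$ with probability at least $1-e^{-4p}\ge1.7p$. It exceeds $5\varepsilon/N^2$ with probability at most $2000pe^{-12.5}<0.01p$.

Because $p\ge n^{-O(1)}$, the exponentially small terms are $o(p)$. By (5), a run that uses the value $F_1^*=\mathrm{OPT}/(2M)$ returns, with probability at least $p/2$, a vertex of $E$ satisfying $|F_1(z)-\mathrm{OPT}/(2M)|\le\gamma$.

*Extracting a cut.* At this vertex $F_1<1$, so no $z_{uv}$ is at its upper bound. Hence $z_{uv}=|\xi_u-\xi_v|$ for every edge. The function $\sum|\xi_u-\xi_v|$ is convex, so the coordinates can be rounded to $\pm1$ one at a time without decreasing it. The resulting cut has size at least

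$$2MF_1(z)\ge\mathrm{OPT}-\gamma_0M.$$

Try all $M+1$ possible values of $\mathrm{OPT}$, repeat each run $\lceil2/p\rceil$ times, and keep the largest cut. This decides the gap problem in polynomial time with one-sided error, so NP = RP. ∎

### 4.3. Uniformly Random Cost Directions

In Theorem 2, the maximum cut is hidden in $\bar c$. We now show that the exponent of $\tau$ cannot be improved even when $\bar c=0$, so that the method knows the distribution of the cost vector.

A polynomial-time function $f$ is *one-way* if no randomized polynomial-time algorithm finds a preimage of $f(\xi)$, for uniform $\xi\in\{\pm1\}^r$, with nonnegligible probability. It has *logarithmic depth* if it is computed by polynomial-time constructible circuits of fan-in two and depth $O(\log r)$. Such functions exist under standard assumptions, for example the hardness of factoring (see Applebaum et al. 2006).

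**Theorem 3.** *Fix $a,\eta>0$, and let $D=1$, $\bar c=0$ and $\sigma=1$. If one-way functions exist, then no polynomial-time method achieves error $n^a\tau^{1/2+\eta}$ with failure probability $1/2$ for all large $n$ and all rational $\tau\in(0,1/n]$. This holds even for $K=\theta=1$ and simple polytopes with at most $3n$ facets.*

*If some one-way function has logarithmic depth, the statement also holds for methods whose running time may be polynomial in $1/\tau$ as well.*

The second statement lets us replace the adversary by Gaussian noise, the kind used in the diet experiment of Shahmoradi and Lee.

**Corollary 1.** *Let $\mathcal X$ be simple, $n\ge5$, $D=1$, $\bar c=0$ and $\sigma=1$. Let the $K$ observations be independent draws from $\mathcal N(x^\circ,I/n)$, rounded to multiples of $1/(nK)$. Measure the error of $\hat c$ by $\max_{x\in\mathcal X^*(\hat c)}\|x-x^\circ\|$, and require success probability $0.8$.*

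*(i) MQIO, applied to the sample mean with threshold $6K^{-1/2}$, has error at most $12K^{-1/2}$.*

*(ii) Algorithm 1, applied to the sample mean, has error at most $42\sqrt n\,K^{-1/4}$.*

*(iii) If some one-way function has logarithmic depth, then for no $a,\eta>0$ does a polynomial-time method have error at most $n^aK^{-1/4-\eta}$ for all $n$, $K$ and $\mathcal X$.*

Up to factors polynomial in $n$, an efficient method thus needs the square of the sample size that suffices for MQIO.

## 5. Conclusion

We have shown that perturbing the true cost vector makes forward stability attainable in polynomial time, with an error proportional to the square root of the noise. Under standard complexity assumptions, no polynomial-time heuristic or relaxation of the quantile model improves this exponent on general polytopes. For perturbed costs and small, inverse-polynomial noise, the entire bound is tight.

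Three questions remain open. Theorem 2 does not cover $\tau/D>p\sigma/n^2$. For uniformly random cost directions, we determine the exponent of $\tau$ but not that of $n$. Finally, our hard polytopes are specially constructed, and structured families such as transshipment polytopes may allow smaller errors.

## Appendix. Proofs

**Proof of Lemma 1.** Put $h(c)=\max_{y\in\mathcal Y}(-c'y)$ and $\Phi(s)=\mathbb E\,h(\bar c+sg)$. The function $h$ is sublinear, and

$$\mathbb E\,h(g)=\tfrac12\mathbb E[h(g)+h(-g)]\le\tfrac D2\,\mathbb E\|g\|\le\tfrac D2 .$$

Hence $\Phi(s_2)-\Phi(s_1)\le(s_2-s_1)D/2$ for $s_2\ge s_1$.

Let $\tilde g$ be an independent copy of $g$, and let $s=2\delta\sqrt n/\rho$. Define

$$W=h(c^\circ+s\tilde g)+(c^\circ+s\tilde g)'y^\circ\ \ge0 .$$

We have $(c^\circ)'y^\circ=-h(c^\circ)$ and $\mathbb E\,\tilde g'y^\circ=0$. Therefore

$$\mathbb E\,W=\Phi\big(\sqrt{\sigma^2+s^2}\big)-\Phi(\sigma)\le\frac{Ds^2}{4\sigma}=\frac{n\delta^2D}{\sigma\rho^2}.$$

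Now fix $c^\circ$ in the event of the lemma, with a corresponding point $y$. Then

$$W\ge(c^\circ+s\tilde g)'(y^\circ-y)\ge-\delta+s\tilde g'(y^\circ-y).$$

The last term is a centered normal variable with standard deviation at least $2\delta$. With $Z$ standard normal, this gives

$$\mathbb E[W\mid c^\circ]\ge\delta\,\mathbb E\max\{2Z-1,0\}>0.39\,\delta.$$

The event thus has probability at most $3\,\mathbb EW/\delta$. ∎

**Proof of Theorem 1.** By Gaussian concentration, $\|g\|\le2$, and hence $\|c^\circ\|\le3$, except with probability $e^{-n/2}$. Assume this, and also exclude the event of Lemma 1 with $\delta=3\tau$.

Take an observation within $\tau$ of $x^\circ$, and let $y$ be its projection. Projection is nonexpansive, so $\|y-x^\circ\|\le\tau$ and $(c^\circ)'(y-x^\circ)\le3\tau$. Some vertex $v$ in the decomposition of $y$ costs no more than $y$. Therefore $\|v-x^\circ\|<\rho$, and $v$ is within $\tau+\rho$ of at least $\theta K$ observations.

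By Step 3, the same is true of $\hat v$. Finally, $\hat c$ is minimized exactly where all the summed constraints are active, so $\mathcal X^*(\hat c)=\{\hat v\}$. ∎

**Proof of Lemma 2.** *Type I.* Let $G=\operatorname{conv}\{R_i\}$. A three-dimensional polytope with at most $N+1$ vertices has at most $2N$ facets. Property (a) is immediate, as is (b) for $t\in\{0,1\}$.

For $0<t<1$, the slice is $(1-t)G_0+tG_1$, where $G_0$ and $G_1$ are the convex hulls of the even and odd marks. Each of its vertices has the form $(1-t)R_i+tR_{i'}$. Here $i$ and $i'$ are the unique even and odd minimizers on $\{0,\dots,N\}$ of a polynomial $\psi$ of degree at most two. It suffices to show that $|i-i'|=1$.

Suppose that $\psi$ is convex and $|i-i'|\ge3$. Moving each index two steps toward the other does not increase $\psi(i)+\psi(i')$, which contradicts uniqueness.

If $\psi$ is strictly concave, then $i\in\{0,N\}$ and $i'\in\{1,N-1\}$. The differences $\psi(N)-\psi(0)$ and $\psi(N-1)-\psi(1)$ have the same sign, so again $|i-i'|=1$.

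*Type II.* Consider the polytope

$$0\le w_L\le1,\qquad \frac{w_{l+1}}2\le w_l\le1-\frac{w_{l+1}}2\quad(0\le l<L),$$

which has $(1/2,\dots,1/2)$ as an interior point. Put

$$y=w_0,\qquad\lambda=w_L,\qquad\omega=w_0-\sum_{l=1}^L4^{-l}w_l+\frac{(1-\varepsilon)w_L}{N^2}.$$

Since $L\ge2$, we may use $\omega$ as a coordinate in place of $w_1$.

Write each $w_l$ as a convex combination of its two bounds. The resulting parametrization is affine in each weight separately. Consequently, at every vertex of the polytope or of a slice, each $w_l$ with $l<L$ equals one of its bounds. At a vertex of the polytope, also $w_L\in\{0,1\}$. Downward induction gives $2^{L-l}w_l\in2\mathbb Z\pm w_L$, which proves (b).

At a vertex of the polytope, it follows that $y=i/N$ and $\lambda=o_i$ for some integer $i$. Also $w_{l+1}=\Theta(w_l)$, where $\Theta(u)=\min\{2u,2-2u\}$. Conversely, iterating $\Theta$ from any $i/N$ gives a feasible point with $w_L=o_i$.

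Iterating the identity $u-u^2=\tfrac14\Theta(u)+\tfrac14(\Theta(u)-\Theta(u)^2)$ shows that $w_0-\sum_{l=1}^L4^{-l}w_l=w_0^2$ at these points. They therefore project to the marks, which proves (a). ∎

**Proof of Lemma 3.** In the coordinates $(y,\omega)$, an odd mark is the midpoint of its two neighbors minus $(0,\varepsilon/N^2)$. Hence $\pi\le0$ if $\alpha_2\le0$.

Let $\alpha_2>0$ and $u=-N\alpha_1/(2\alpha_2)$. The cost of mark $i$ is

$$\frac{\alpha_2}{N^2}\big[(i-u)^2+(1-\varepsilon)o_i-u^2\big].$$

If $u\notin[0,N]$, an even endpoint is best, and $\pi\le0$. Otherwise, let $e$ be the distance from $u$ to the nearest odd integer. Then

$$\pi=\frac{\alpha_2}{N^2}\big[(1-e)^2-e^2-(1-\varepsilon)\big]=\frac{\alpha_2(\varepsilon-2e)}{N^2}.$$

If this is positive, then $e<1/2$, and the best even and odd indices are consecutive.

Fix $\alpha_2>0$ and $e_0\le1$. The values of $\alpha_1$ with $u\in[0,N]$ and $e\le e_0$ form a subset of $[-2\alpha_2,0]$ of measure $2\alpha_2e_0$. Let $\varphi$ be the standard normal density.

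If $\alpha_2\in[1/2,1]$ and $e\le\varepsilon/4$, then $\pi\ge\varepsilon/(4N^2)$. This has probability at least $0.149\,\varphi(2)\,\varepsilon/4\ge\varepsilon/500$.

The event $\pi>T\varepsilon/N^2$ requires $\alpha_2>T$ and $e<\varepsilon/2$. Its probability is at most

$$\int_T^\infty\varphi(0)\,\varepsilon s\,\varphi(s)\,ds\le\varepsilon e^{-T^2/2}.\qquad∎$$

**Proof of Proposition 1.** Assume $\mathcal E$. Let $\tilde c$ be $c^\circ$ with $\alpha$ replaced by $\tilde\alpha$, so that $\|\tilde c-c^\circ\|\le\nu$. Let $\tilde x$ be $\hat x$ with its $\xi$-part replaced by $\beta\xi^*$. Then $\tilde x\in\mathcal X_0$, since the underlying point satisfies (3) with equality.

We claim that $\tilde x$ minimizes $\tilde c$ over $\mathcal X_0$. At any point of $Q$, inequalities (2) and (3) give

$$\sum_\ell\lambda_{j\ell}\le t_j+\Lambda\|\xi-\xi^*\|_1 .$$

Let $x$ be the image of this point. Using (1) and $\tilde\pi_j>0$,

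$$\begin{aligned}\tilde c'(x-\tilde x)&\ \ge\ \beta\chi\|\xi-\xi^*\|_1-\frac{\sigma\mu}{\sqrt n}\sum_j\tilde\pi_j\Big(\sum_\ell\lambda_{j\ell}-t_j\Big)\\ &\ \ge\ \Big(\beta\chi-\frac{\sigma\mu\Lambda}{\sqrt n}\sum_j\tilde\pi_j\Big)\|\xi-\xi^*\|_1 .\end{aligned}$$

By (4), this is nonnegative, which proves the claim. In particular, the $c^\circ$-cost of $\tilde x$ is within $\nu$ of the minimum over $\mathcal X_0$.

By (P1), some $x^\dagger\in\mathcal X_0$ is within $\nu$ of $x^\circ$. If $\|c^\circ\|\le3$, then (P1) also shows that the cost of $x^\dagger$ is within $6\nu$ of the minimum over $\mathcal X_0$.

Apply Lemma 1 to $\mathcal X_0$ with $\delta=6\nu$ and $\rho=\tau/8$. Its event has probability at most $1152n\nu/(\sigma\tau^2)\le2^{-n}$. Outside that event and the event $\|c^\circ\|>3$, we have $\|x^\dagger-\tilde x\|\le\tau/4$. Hence

$$\|x^\circ-\hat x\|\le\nu+\tau/4+\beta\sqrt r\le\tau .\qquad∎$$

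**Proof of Proposition 2.** Let $v$ be the vertex of $Q$ supplied by (P2). Its image is within $\rho_0+\nu\le\gamma\mu/N$ of $\hat x$.

Each component $q_{j\ell}$ of $v$ is a vertex of its slice of $G$, since otherwise it could be moved in two opposite directions without affecting (3). By Lemma 2(b), $\lambda_{j\ell}=\operatorname{dist}(Ny_{j\ell},2\mathbb Z)$.

By Lemma 3, the position of ruler $\ell_j$ in the observation satisfies $\operatorname{dist}(Ny,2\mathbb Z)=t_j$. It follows that $|\lambda_{j\ell_j}-t_j|\le\gamma$. Thus $0<\lambda_{j\ell_j}<1$, and $q_{j\ell_j}$ is not a vertex of $G$.

Consider the smallest face of $E\times G^{JB}\times(\text{cube})$ that contains $v$. Since $v$ is a vertex of $Q$, the dimension of this face is at most the number of active inequalities in (3), which is at most $J$. The $J$ components $q_{j\ell_j}$ already contribute at least $J$ to that dimension. Therefore all of (3) is active, and every other component is a vertex of its own factor.

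In particular, $(\xi,z)$ is a vertex of $E$. For $\ell\ne\ell_j$ we have $\lambda_{j\ell}\in\{0,1\}$, and (3) excludes the value $1$. Hence $F_j(z)=3/4-\lambda_{j\ell_j}$, which is within $\gamma$ of $F_j^*(\xi^*)$. ∎

**Proof of Theorem 3.** Let $f$ be one-way. By De Morgan's laws, a circuit of fan-in-two AND and OR gates on the literals $(1\pm\xi_i)/2$ computes every bit of $f$ and its negation. Let $\Delta$ be its depth.

*The gadget.* Give each gate $w$ a variable $z_w\le1$. If its inputs have variables or literals $z_u$ and $z_v$, require

$$z_w\ge\max\{0,\ z_u+z_v-1\}\quad\text{(AND)},\qquad z_w\ge\max\{z_u,z_v\}\quad\text{(OR)}.$$

Add variables $\zeta_i$ with $|\xi_i|\le\zeta_i\le2r$, and require $\xi\in[-1,1]^r$. This defines $E$. It is full-dimensional: take $\xi=0$, $\zeta_i=1$, and gate values in $(1/2,1)$ that increase strictly in topological order.

Let $F_1=\sum_i\zeta_i/(2r)$. For each output gate $w$, include the function $z_w/2$ among the $F_j$. Extend $\xi^*$ by the true gate values and $\zeta_i=1$.

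By induction, a gate of depth $l$ has $z_w$ at least its value at $\xi^*$ minus $2^l\|\xi-\xi^*\|_1$. Thus (2) holds with $\Lambda=2^\Delta$. The numbers $F_j^*(\xi^*)$ are determined by $f(\xi^*)$.

Set $\gamma=1/(8r\Lambda)$. We claim that the vertex in Proposition 2 yields a preimage of $f(\xi^*)$. At that vertex $|F_1-1/2|\le\gamma$, so no $\zeta_i$ is at its upper bound, and $\zeta_i=|\xi_i|$. Let $\xi^\sharp\in\{\pm1\}^r$ be a nearest sign vector to $\xi$. Then $\|\xi-\xi^\sharp\|_1\le2r\gamma$. Applying (2) at $\xi^\sharp$ gives

$$F_j^*(\xi^\sharp)\le F_j(z)+2r\gamma\Lambda<F_j^*(\xi^*)+\tfrac12 .$$

Every output gate that is zero at $\xi^*$ is therefore zero at $\xi^\sharp$. Both polarities of each bit are present, so $f(\xi^\sharp)=f(\xi^*)$.

*Parameters.* Let $S\ge8r$ be a polynomial in $r$ that bounds $J$, $\Delta$ and $\dim E$. Fix an integer $C\ge\max\{1,(a+5)/\eta\}$. Use type II rulers, with

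$$n=S^5,\quad B=S,\quad\varepsilon=1,\quad T=n,\quad\chi=n^{-2},\quad\tau=(2^\Delta n)^{-C}.$$

Let $N$ be the least power of two with $N^2\ge n^52^\Delta/\tau$. Since $\beta\ge\tau/n$, condition (4) holds.

For large $r$ we have $L+1\le S^2$. The construction therefore fits in dimension $n$, has at most $2n+2S\le3n$ facets, and has encoding length polynomial in $r$. Also,

$$\rho_0\ \ge\ \frac{\tau^{1/2}}{4n^{4.5}\,2^{1.5\Delta}}\ \ge\ \tau^{1/2}(2^\Delta n)^{-5}\ \ge\ n^a\tau^{1/2+\eta}.$$

*Inversion.* Lemma 3 and a union bound give

$$1-\Pr(\mathcal E)\le r\sqrt n\,\chi+Je^{-B/500}+JBe^{-n^2/2}=o(1).$$

Since $\bar c=0$, the vector $\xi^*$ is uniform and independent of the $\alpha_{j\ell}$. Given $f(\xi^*)$ for a uniform $\xi^*$, we can thus sample $\hat x$ with the correct joint distribution, up to total variation $2^{-n}$. By (5), the assumed method inverts $f$ with probability at least $1/2-o(1)$. This is a contradiction.

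If $\Delta=O(\log r)$, then $1/\tau$ is polynomial in $r$, which gives the second statement. ∎

**Proof of Corollary 1.** Before rounding, the sample mean has mean squared error $1/K$. By Markov's inequality, the mean of the rounded observations is within $\tau=6K^{-1/2}$ of $x^\circ$ with probability at least $0.96$.

Part (i) follows from Section 2.2 and the triangle inequality.

For (ii), apply Theorem 1 with $\rho=30\sqrt nK^{-1/4}$. The error is at most $2\tau+\rho$, except with probability $0.04+0.06+e^{-n/2}<0.2$.

For (iii), suppose that such a method exists. We may assume $\eta\le1/4$. Let $n\ge50$ and $\tau\le1/n$, and let $\hat x$ be a single observation within $\tau$ of $x^\circ$. Draw $K=\lfloor1/(25n\tau^2)\rfloor$ samples from $\mathcal N(\hat x,I/n)$, round them, and run the method.

The joint law of these samples is within total variation $\sqrt{nK}\,\tau/2\le0.1$ of the law centered at $x^\circ$. Also $K\ge1/(50n\tau^2)$. Hence, with probability greater than $1/2$, the output has forward error, measured from $\hat x$, at most

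$$\tau+n^aK^{-1/4-\eta}\le n^{a+2}\tau^{1/2+2\eta}.$$

The running time is polynomial in the input length and $1/\tau$. This contradicts Theorem 3. ∎

## References

Ahmadi F, Ganjkhanloo F, Ghobadi K (2026) Pooled inverse optimization: Learning the unique optimal decision from repeated observations. arXiv:2603.17033.

Applebaum B, Ishai Y, Kushilevitz E (2006) Cryptography in NC⁰. *SIAM J. Comput.* 36.

Aswani A, Shen ZJ, Siddiq A (2018) Inverse optimization with noisy data. *Oper. Res.* 66.

Beier R, Vöcking B (2006) Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35.

Berman P, Karpinski M (1999) On some tighter inapproximability results. *Proc. ICALP*.

Buchheim C, Duer LT (2025) On the feasibility of generalized inverse linear programs. arXiv:2511.04549.

Chan TCY, Lee T, Terekhov D (2019) Inverse optimization: Closed-form solutions, geometry, and goodness of fit. *Management Sci.* 65.

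Chandrasekaran R, Kabadi SN, Murty KG (1982) Some NP-complete problems in linear programming. *Oper. Res. Lett.* 1.

Ding J, Eldan R, Zhai A (2015) On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.* 43.

Dobkin D, Lipton RJ, Reiss S (1979) Linear programming is log-space hard for P. *Inform. Process. Lett.* 8.

Fukuda K, Liebling TM, Margot F (1997) Analysis of backtrack algorithms for listing all vertices and all faces of a convex polyhedron. *Comput. Geom.* 8.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer.

Klee V, Minty GJ (1972) How good is the simplex algorithm? *Inequalities III*. Academic Press.

Kozlov MK, Tarasov SP, Khachiyan LG (1980) The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.* 20.

Li Z, et al. (2025) A Fenchel-Young loss approach to data-driven inverse optimization. arXiv:2502.16120.

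Megiddo N, Chandrasekaran R (1989) On the ε-perturbation method for avoiding degeneracy. *Oper. Res. Lett.* 8.

Mulmuley K, Vazirani UV, Vazirani VV (1987) Matching is as easy as matrix inversion. *Combinatorica* 7.

Shahmoradi Z, Lee T (2019) Quantile inverse optimization: Improving stability in inverse linear programming. arXiv:1908.02376.

Spielman DA, Teng SH (2004) Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* 51.

Yarotsky D (2017) Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
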